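# Temporal Scale Estimation for Oversampled Cascades on Arbitrary Networks: Minimax Rates and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

When a spreading process is observed more often than it advances, its timesteps are broken into pieces, and the *clock estimation* problem asks us to reassemble them. For the independent cascade model with known parameters, Magner, Kaminski and Bogdanov obtained distortion $O((np)^{-1/3})$ on Erdős–Rényi graphs. They assumed that the cascade stays small and that each observation holds a constant fraction of its timestep. We improve this theorem in two ways.

First, we prove that on **every** graph, and for cascades of every length, expected distortion $\tilde O(n^{-1/2})$ is achievable in polynomial time. This rate is minimax optimal up to logarithmic factors. The result requires known transmission probabilities, no external infections, and exchangeable vertices within each timestep, and we show that none of these three conditions can be dropped.

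Second, in the original Erdős–Rényi regime, we give a linear-time algorithm with error $e^{-\Omega(np)}$. It uses no model parameters and tolerates arbitrary adversarial oversampling.

## 1 Introduction

Inference about a rumor or an epidemic often depends on knowing which individuals were infectious at the same time. A cascade model supplies this information through its timesteps, but recorded data usually reveal only a finer ordering of the infections. This paper determines how well the timesteps can be recovered from that ordering when nothing is assumed about the structure of the network.

**Discrete-time diffusion process models.** We study the independent cascade (IC) model [KKT03]. A vertex infected in one timestep has a single opportunity, during the next, to infect each neighbor. Oversampling splits each timestep into several observations without saying which belong together.

**The need to go beyond random graphs.** A natural estimator predicts the size of the next timestep from its estimate of the current one, and then collects that many vertices. On a general graph, this prediction is unstable.

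**Example 1 (One vertex can change a prediction by $n/4$).** Let a seed $o$ and two hubs $h_1,h_2$ form a triangle. Join both hubs to every vertex of a clique on the other $n-3$ vertices, and let each edge transmit with probability $1/2$. If both hubs are infected in step 1, then about $3n/4$ vertices are infected in step 2. If only $h_1$ is, then about $n/2$ are. A single misplaced vertex thus moves the next predicted boundary by a linear amount.

**Prior work.** DiTursi, Katsios and Bogdanov [DKB17] introduced network clocks and optimized a likelihood score by dynamic programming, without a guarantee of closeness to the true clock. Magner, Kaminski and Bogdanov [MKB21] posed the statistical problem and proposed the linear-time FastClock algorithm. Their Theorem 8 gives distortion $O((np)^{-1/3})$ on $G(n,p)$ with probability $1-e^{-\Omega(np)}$. Their Theorem 11 gives the same bound on the misplaced fraction of each timestep. They left open whether graphs with sparse cuts can be handled and whether the parameters must be known.

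A journal version [MKB22] recasts the clock in terms of sessions of activity. Our comparisons are with the arXiv text, which is the version we have checked. We know of no earlier accuracy guarantee for arbitrary graphs, and of no earlier lower bound. Related work uses infection orders or times to estimate edge weights [KL18] or features of an unknown graph [MS24, DMT26].

We borrow several ideas:

- Comparing a count with its conditional mean is the principle behind FastClock.
- Our recursion over consecutive intervals follows [DKB17], and exact posterior sampling of segmentations is standard [F06].
- That a posterior sample has the same joint law with the data as the truth is the Nishimori identity; see [ZK16].
- Peeling low-degree vertices to infer arrival order appears in [SMGS19].

**Our contributions.** Our main result (Theorem 1) is that a posterior sampler, SampleClock, misjudges about $M^{3/2}$ pairs in a cascade of size $M$, up to logarithmic factors, on any graph. Sparse cuts, hubs, flooding and single-vertex observations are all allowed. With a matching lower bound (Theorem 2), this identifies the minimax distortion as $\tilde\Theta(n^{-1/2})$ when transmission probabilities are bounded away from zero. For comparison, $(np)^{-1/3}\ge n^{-1/3}$ for every $p$.

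The hypotheses of Theorem 1 are not implied by those of [MKB21]. We therefore also improve their theorem in its own setting (Theorem 3). A second algorithm, PeelClock, replaces $(np)^{-1/3}$ by $e^{-\Omega(np)}$. It needs neither their assumption on observation sizes nor knowledge of the parameters.

**Organization of the paper.** Section 2 defines the problem, and Section 3 states the algorithms and results. Section 4 outlines the main argument and proves the running time bounds. Section 5 lists open questions. All remaining proofs are in the appendix.

## 2 Problem formulation and notation

### 2.1 General formulation

Let $G$ be a known graph on $V=[n]$, $n\ge2$, with $m$ edges. Each edge $uv$ has a transmission probability $q_{uv}\in[q,1]$, where $q>0$. For $I\subseteq V$, let $\mathcal N(I)$ be the set of vertices with a neighbor in $I$, and put

$$\phi_I(v)=1-\prod_{u\in I,\ u\sim v}(1-q_{uv}).$$

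**Definition 1 (Cascade model).** Start from a nonempty set $S_0$. In step $t\ge1$, each uninfected vertex $v$ joins $S_t$ independently with probability $1-(1-p_e)(1-\phi_{S_{t-1}}(v))$, where $p_e$ is the external infection probability. The process stops after $T\le\infty$ steps, or when no further infection is possible. We write $S=(S_0,S_1,\dots)$ and $M=\sum_t|S_t|$.

**Definition 2 (Oversampling and clocks).** A *temporal distortion model* splits each $S_t$ into an ordered sequence of disjoint sets, called *observations*. The estimator sees their concatenation $\hat S=(\hat S_0,\dots,\hat S_N)$. A *clock* groups consecutive observations into steps, and the true clock $C$ is the one that reproduces $S$. Empty observations are ignored.

**Definition 3 (Distortion).** Let $\operatorname{Dis}(C,C')$ count the unordered pairs of infected vertices that share a step under exactly one of $C,C'$. We call these pairs *discordant*. The distortion of [MKB21] is

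$$d_{\hat S}(C,C')=\operatorname{Dis}(C,C')\Big/\binom n2 .$$

Since $d_{\hat S}$ is automatically small when $M\ll n$, we state our upper bounds in the stronger form, relative to $M$.

### 2.2 Specialization to exchangeable oversampling

**Definition 4 (Exchangeability).** A distortion model is *exchangeable* if, given $G$ and $S$, the law of $\hat S$ is invariant under every permutation of $V$ that maps each $S_t$ to itself.

The number and sizes of the observations remain arbitrary. The distortions in the introductory example and the experiments of [MKB21] are exchangeable.

Shuffle each observation uniformly and concatenate, obtaining a *list* $v_1,\dots,v_M$. Under exchangeability, given $S$, the list presents $S_0,S_1,\dots$ in turn, in independent uniformly random orders. We identify an integer interval $(a,b]$ with the set $\{v_{a+1},\dots,v_b\}$.

A *segmentation* partitions $(0,M]$ into nonempty intervals $B_0,\dots,B_r$, called *layers*, with $B_0=(0,|S_0|]$. Layers other than $B_0$ are *proper*. We also write $C$ for the true segmentation, and extend $\operatorname{Dis}$ to segmentations.

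## 3 Main results: Algorithms, approximation and running time guarantees

### 3.1 The SampleClock and PeelClock algorithms

For a segmentation with $r\le T$, define the weight

$$
\tau\cdot\prod_{t=1}^{r}\Bigg[\frac1{|B_t|!}\prod_{v\in B_t}\phi_{B_{t-1}}(v)\prod_{v\notin B_0\cup\dots\cup B_t}\big(1-\phi_{B_{t-1}}(v)\big)\Bigg]. \tag{1}
$$

Here $\tau=1$ if $r=T$, and $\tau=\prod_{v\notin(0,M]}(1-\phi_{B_r}(v))$ otherwise. When $p_e=0$ and the distortion is exchangeable, (1) equals $|S_0|!$ times the joint probability of the list and the segmentation.

**Algorithm 1: SampleClock.** *Input:* $G$, $\hat S$, $(q_{uv})$, $|S_0|$, $T$.

1. Form the list by shuffling each observation.
2. Draw a segmentation $C'$ with probability proportional to (1).
3. From each nonempty observation, independently choose a uniform representative. Group the observations whose representatives share a layer of $C'$, and return this clock $\hat C$.

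**Algorithm 2: PeelClock.** *Input:* $G$, $\hat S$.

1. Discard empty observations and let $j$ index the last one. Put $\bar\lambda=2m/n$ and $\theta=\bar\lambda/\sqrt{\log(2+\bar\lambda)}$.
2. Declare that a step ends at $j$. Call a vertex *heavy* if it has at least $\theta$ neighbors in $\hat S_0\cup\dots\cup\hat S_j$.
3. Scan $i=j-1,j-2,\dots$ until $\hat S_i$ contains a heavy vertex. Then set $j=i$ and go to step 2. If there is no such $i$, return the declared clock.

### 3.2 Approximation guarantees

**Assumption 1 (Arbitrary graphs).** The graph $G$, the set $S_0$ and the horizon $T$ are arbitrary, $p_e=0$, and the distortion model is exchangeable.

**Theorem 1 (Main SampleClock approximation theorem).** *There is an absolute constant $A_0$ such that, under Assumption 1 and with $L=\lceil A_0q^{-1}\log n\rceil$, SampleClock satisfies*

$$\mathbb E\left[\frac{\operatorname{Dis}(C,\hat C)}{M^{3/2}}\right]\le L^{23}.$$

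*In particular, $\mathbb E\,d_{\hat S}(C,\hat C)\le4L^{23}n^{-1/2}$.*

We have not tried to optimize the power of $L$. The power of $n$ is optimal.

**Theorem 2 (Lower bounds).** *There are instances satisfying Assumption 1, with $q=1/2$, on which every estimator has $\mathbb E\,d_{\hat S}=\Omega(n^{-1/2})$. With $q=1/2$, the worst-case expected distortion of every estimator becomes $\Omega(1)$ after any one of the following changes:*

- *(a) the transmission probabilities are unknown;*
- *(b) the distortion need not be exchangeable;*
- *(c) $p_e=1/n$.*

We now turn to the setting of [MKB21].

**Assumption 2 (Random graphs).** We have $G\sim G(n,p)$, where $p=o(n^{-T/(T+1)})$, $T\ge1$, and $np\ge c_1\log n$ for a constant $c_1>1$. The set $S_0$ is fixed and has size $O(1)$, the bound $q$ is constant, and $p_e\le p$.

This is their Assumption 2, with the bounded seed set used in their proof, and with $p_e=o(p)$ relaxed to $p_e\le p$. Nothing is assumed about the distortion model.

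**Theorem 3 (PeelClock approximation theorem).** *Under Assumption 2, the following holds with probability $1-e^{-\Omega(np)}$, simultaneously for every oversampling of $S$. PeelClock returns steps $\tilde S_0,\dots,\tilde S_T$ with*

$$|S_t\setminus\tilde S_t|\le e^{-\Omega(np)}|S_t|\quad\text{for all }t,\qquad\text{and so}\qquad \operatorname{Dis}(C,\hat C)\le e^{-\Omega(np)}M^2 .$$

*Moreover, $\hat C=C$ with probability $1-e^{-\Omega(np)}$ in each of these cases:*

- *(i) $np\ge K\log n$, for a constant $K=K(q,c_1)$;*
- *(ii) each observation holds at least a constant fraction of its timestep;*
- *(iii) the distortion is exchangeable.*

Case (ii) is Assumption 1 of [MKB21]. Their induction already argues that the error vanishes in that case, so our gain there is that no parameters are needed.

### 3.3 Running time analysis

**Theorem 4 (Running times).** *SampleClock uses $O(N+n^3)$ arithmetic operations if $T=\infty$, and $O(N+Tn^3)$ otherwise. PeelClock runs in time $O(N+n+m)$.*

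## 4 Proof sketches

### 4.1 Sketch of proof of Theorem 1

The sampled and true segmentations have the same joint law with the list. It therefore suffices to show that any two typical segmentations of one list are close. This is a deterministic statement, which we call the utility theorem (Theorem 8). Its proof rests on three observations.

First, suppose that two layers, one from each segmentation, start close together. We count only those vertices to which the two segmentations assign essentially the same infection probability. If there are enough of them, the discrepancy between the endpoints grows by only an additive $\tilde O(\sqrt M)$.

Second, a layer can inherit an error from an earlier layer only if almost all of its at-risk vertices were already at risk then. Each step uses up part of its at-risk set, so chains of inherited errors have polylogarithmic length. At the start of a chain, the two segmentations synchronize regardless of earlier mistakes.

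Third, these arguments can fail when influential vertices fall near a boundary, as in Example 1. By exchangeability, this happens to a layer of size $s$ with probability $\tilde O(\sqrt M/s)$. Since chains are short, it spoils only $\tilde O(s^2)$ pairs. Summing over layers gives $\tilde O(M^{3/2})$.

### 4.2 Full proof of Theorem 4

Each bracket in (1) depends only on two consecutive layers $(a,b]$ and $(b,c]$. The vector $\phi_{(a,b]}$ is computed from $\phi_{(a,b-1]}$ in $O(n)$ operations. Prefix and suffix products then give the brackets for all $c$, and $\tau$ when $b=M$, in $O(n)$ more.

A backward recursion computes, for each layer $(a,b]$, the total weight of its completions. This takes $O(n^3)$ operations, or $O(Tn^3)$ if the step number must be recorded. We then sample the layers from left to right.

PeelClock examines each observation at most once. Once every vertex is labeled with its observation index, testing whether a vertex is heavy takes one pass through its adjacency list. ∎

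## 5 Conclusions and future work

Under exchangeable oversampling, clock estimation needs no expansion property. Up to logarithmic factors, no graph is harder than the complete graph. In the small-cascade regime on random graphs, the error is exponentially small even against an adversary and with unknown parameters.

Our guarantees are asymptotic, and the logarithmic factor in Theorem 1 is large. We do not know whether it can be removed, or whether the minimax rate can be attained in nearly linear time.

## References

- [DKB17] D. DiTursi, G. Katsios, P. Bogdanov. Network clocks: Detecting the temporal scale of information diffusion. arXiv:1709.04015, 2017.
- [DMT26] M. Dreveton, P. Mürmann, P. Thiran. Estimation and recovery of a planted dense subgraph from a single network cascade. arXiv:2610.08766, 2026.
- [F06] P. Fearnhead. Exact and efficient Bayesian inference for multiple changepoint problems. *Statistics and Computing*, 2006.
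- [H63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- [KKT03] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
- [KL18] J. Khim, P.-L. Loh. A theory of maximum likelihood for weighted infection graphs. arXiv:1806.05273, 2018.
- [M90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- [MKB21] A. Magner, C. Kaminski, P. Bogdanov. Temporal scale estimation for oversampled network cascades: Theory, algorithms, and experiments. arXiv:2109.10937, 2021.
- [MKB22] A. Magner, C. Kaminski, P. Bogdanov. Fast and accurate spreading process temporal scale estimation. *TMLR*, 2022.
- [MS24] E. Mossel, A. Sridhar. Finding super-spreaders in network cascades. *COLT*, 2024.
- [SMGS19] J. Sreedharan, A. Magner, A. Grama, W. Szpankowski. Inferring temporal information from a snapshot of a dynamic network. *Scientific Reports*, 2019.
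- [ZK16] L. Zdeborová, F. Krzakala. Statistical physics of inference: Thresholds and algorithms. *Advances in Physics*, 2016.

## Appendix A Glossary of notation

We take $A_0$ large enough that $L\ge100\max\{1,\log n\}$.

1. The scales are $k=\lceil\sqrt M\rceil$, $\ell=L^7$, $\eta=L^5k$ and $\Delta=L^8k$.
2. A layer is written $B=(\alpha(B),\omega(B)]$. Its predecessor and successor in its own segmentation are $B^-$ and $B^+$.
3. The *frontier* of a proper layer is $F(B)=\mathcal N(B^-)\setminus(0,\alpha(B)]$.
4. The *density* of $D$ in $W$ is $\rho(D,W)=|D\cap W|/|W|$.
5. The *agreement set* of $I$ and $J$ is $D(I,J)=\{v\in V:|\phi_I(v)-\phi_J(v)|\le1/n\}$.
6. $\mathcal D_i$ is the family of all $D(I,J)$ with $I,J$ possibly empty subintervals of $(0,i]$. It is determined by $v_1,\dots,v_i$ and contains $V$. If $q>1/n$, it also contains $D(I,\emptyset)=V\setminus\mathcal N(I)$.
7. $A^{[e]}$ is the interval $A$ with its first $e$ and last $e$ positions deleted. Its *fragile set* is $\operatorname{Fr}_e(A)=V\setminus D(A,A^{[e]})$.

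## Appendix B Proofs

Besides Chernoff bounds, we use three standard inequalities.

- **Bernstein.** A sum $X$ of independent indicators with mean $\mu$ satisfies $|X-\mu|\le\sqrt{2\xi\mu}+\xi$ with probability at least $1-2e^{-\xi}$.
- **Hoeffding [H63].** The density of a fixed set in a uniform $w$-subset of a finite population deviates from its mean by more than $x$ with probability at most $2e^{-2wx^2}$.
- **Dvoretzky–Kiefer–Wolfowitz [M90].** The same bound holds for the maximum deviation of the empirical distribution function of $w$ i.i.d. samples.

### B.1 Proof of Theorem 1

We first describe what a typical segmentation looks like. Call a segmentation *regular* if every proper layer $B=(a,b]$ satisfies the following four conditions.

**(R1)** $B\subseteq F(B)$, and $|D\cap F(B)|\le L\max\{1,|D\cap B|\}$ for all $D\in\mathcal D_a$. In particular, $|B|\le|F(B)|\le L|B|$.

**(R2)** For all $j\le a$ and $D\in\mathcal D_j$,
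$$\big|D\cap\mathcal N((j,a])\setminus(0,a]\big|\le L\max\{1,|D\cap(j,b]|\}.$$

**(R3)** For all $a\le i<b$, all $D\in\mathcal D_i$ and all nonempty intervals $W\subseteq(i,b]$,
$$|\rho(D,W)-\rho(D,(i,b])|\le L/\sqrt{|W|}.$$

**(R4)** For all $a\le i<b$ and $D\in\mathcal D_i$, with $\Sigma=\sum_{v\in D\setminus(0,i]}\phi_{B^-}(v)$,
$$\frac{b-i}{b-a}\,\Sigma-Lk\le|D\cap(i,b]|\le\Sigma+Lk.$$

**Lemma 5 (Regularity).** *The true segmentation is regular with probability at least $1-1/n$.*

*Proof.* **Conditions (R1) and (R2).** The inclusion $B\subseteq F(B)$ holds because $p_e=0$.

Fix a step $r\ge1$ and intervals $I,J$. Condition on the steps before $r$ and their orders, and suppose that $I,J$ lie within these steps. Then $D=D(I,J)$ is fixed. For $t=r,r+1,\dots$, examine one at a time the vertices of $D$ in the frontier of step $t$. Call a trial a success if the vertex joins $S_t$.

There are at most $n^2$ trials, and each succeeds with conditional probability at least $q$. Except with probability $n^2(1-q)^{\lfloor L/2\rfloor}\le n^{-18}$, there are no $\lfloor L/2\rfloor$ consecutive failures. In that case any stretch of trials with $h$ successes has length at most $L\max\{1,h\}$.

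The stretch consisting of step $r$ gives (R1). For (R2) with $j<a$, use the stretch of all layers whose left endpoints lie in $(j,a]$. Their frontiers cover $\mathcal N((j,a])\setminus(0,a]$, and their successes lie in $D\cap(j,b]$.

**Conditions (R3) and (R4).** Generate the order within each step by sorting independent uniform marks in $[0,1]$. Fix a step, with layer $B=(a,b]$ of size $s$, and an integer $h\ge0$. Put $i=a+h$. Condition on the earlier steps and their orders, and on the first $h$ vertices of $B$ and their marks. This fixes $\mathcal D_i$.

Let $\vartheta$ be the last revealed mark, with $\vartheta=0$ if $h=0$. The vertices outside $(0,i]$ now belong to $B$ independently, with probabilities

$$\frac{(1-\vartheta)\phi_{B^-}(v)}{1-\vartheta\,\phi_{B^-}(v)}\in\big[(1-\vartheta)\phi_{B^-}(v),\ \phi_{B^-}(v)\big].$$

Those that do belong appear in uniform order. So Hoeffding's inequality gives each instance of (R3) except with probability $2e^{-2L^2}$.

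Put $\xi=20\log n$. The count $X=|D\cap(i,b]|\le s$ has conditional mean $\mu\in[(1-\vartheta)\Sigma,\Sigma]$. Bernstein's inequality gives $\mu=O(s+\xi)$, and hence $|X-\mu|=O(\xi\sqrt s)$. The case $h=0$, $D=V$ shows that every $\Sigma$ for this layer is $O(s+\xi)$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to all $s$ marks given the set $B$, yields $\vartheta\le h/s+\min\{1,\sqrt{\xi/s}\}$. Therefore

$$(1-h/s)\Sigma-O(\xi\sqrt s)\le X\le\Sigma+O(\xi\sqrt s).$$

This implies (R4) when $A_0$ is large.

Each event excluded above has probability at most $2n^{-18}$. There are at most $n^8$ choices of the step, $h$, $I$, $J$ and $W$, so a union bound completes the proof. ∎

We next show that the vertices of short layers can be predicted from the list alone. For $0\le i<M$, put $j=\max\{0,i-k\}$. Consider the sets $\mathcal N(I)\setminus(0,i]$, where $I\subseteq(0,i]$ is an interval of the form $(c,j]$ or $(j,c]$. Let $Z_i$ be the union of those that have size at most $2Lk$. These sets form two nested families, so

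$$|Z_i|\le4Lk. \tag{2}$$

Call position $i+1$ *suspect* if $v_{i+1}\in Z_i$.

**Lemma 6 (Short layers).** *In a regular segmentation, every position of a proper layer of size at most $k$ is suspect.*

*Proof.* Let the layer be $Y=(a,b]$, and let $a\le i<b$. Then $j\le a$ and $b-j\le2k$. By (R1), $v_{i+1}$ has a neighbor in $I_1=Y^-\cap(0,j]$ or in $I_2=(j,a]$. We have $|\mathcal N(I_1)\setminus(0,i]|\le|F(Y)|\le Lk$. Condition (R2) with $D=V$ gives $|\mathcal N(I_2)\setminus(0,i]|\le2Lk$. Both sets are therefore contained in $Z_i$. ∎

A proper layer $Y$ is *bad* if at least one of the following holds.

- **(B1)** $Y^+$ exists and $\rho(\operatorname{Fr}_\Delta(Y),Y^+)>1/4$.
- **(B2)** $|Y^-|\ge k$ and $\rho(\operatorname{Fr}_\ell(Y^-),Y)>L^{-3}$.
- **(B3)** One of the first $\ell$ positions of $Y$ is suspect.

Let $\Pi(C)$ be the sum of $|Y|^2$ over the bad layers of $C$.

**Lemma 7 (Bad layers are rare).** *The true segmentation satisfies $\mathbb E[\Pi(C)\mid S]\le L^{12}kM$.*

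*Proof.* Condition on $S$. Let a vertex $v$ have $h$ neighbors in a layer $A$. The expected number of them deleted in forming $A^{[e]}$ is at most $2eh/|A|$.

If $v$ is fragile, then at least one neighbor is deleted. Also fewer than $L$ remain, since $(1-q)^L\le1/n$. So if $h>2L$, more than half are deleted. Whether $h\le 2L$ or $h>2L$, Markov's inequality gives

$$\Pr[v\in\operatorname{Fr}_e(A)\mid S]\le4Le/|A|.$$

By Markov's inequality again, (B1) has probability at most $16L^9k/|Y|$. Likewise (B2) has probability at most $4L^{11}/k\le4L^{11}k/|Y|$.

Suppose that $|Y|\ge2\ell$. Given the preceding list, each of the first $\ell$ vertices of $Y$ is uniform on at least $|Y|/2$ vertices. By (2), condition (B3) has probability at most $8L^8k/|Y|$. This bound is trivial if $|Y|<2\ell$.

Thus $Y$ is bad with probability at most $L^{12}k/|Y|$. Multiply by $|Y|^2$ and sum over the layers. ∎

The rest of the argument is deterministic.

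**Theorem 8 (Utility theorem).** *If $M\ge L^{22}$, then any two regular segmentations $C,C'$ of the same list satisfy*

$$\operatorname{Dis}(C,C')\le2L^{12}kM+L^{10}\big(\Pi(C)+\Pi(C')\big).$$

Fix such a pair until this theorem is proved. Then $k\ge L^{11}$ and $q>1/n$. Layers may come from either segmentation, and each layer retains its own predecessor and frontier. We use the following terms for proper layers.

- $B$ is *long* if $|B|\ge9L^2\Delta$.
- $B$ is *$e$-matched* if some layer of the other segmentation has both endpoints within $e$ of the corresponding endpoints of $B$.
- $B$ is *tainted* if it meets a bad layer $Y$, of either segmentation, with $|Y|\ge|B|/(4L)$. In particular, bad layers are tainted.
- $A$ is a *parent* of $B$ if $\alpha(A)<\alpha(B)\le\omega(A)$ and $|F(B)\setminus F(A)|\le|F(B)|/(4L)$. The two layers may belong to the same segmentation or to different ones.

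We will show by induction along chains of parents that layers are matched. Three lemmas prepare the induction.

**Lemma 9 (Errors grow additively).** *Let $B=(a,y]$ and $B'=(x,y']$ be proper layers with $a\le x\le a+|B|/2$. Put $W=B\cap B'$ and $D=D(B^-,B'^-)$. If $|W|\ge k$ and $\rho(D,W)\ge L^{-3}$, then $|y-y'|\le x-a+\eta$.*

*Proof.* Note that $D\in\mathcal D_x$. Write $w=|W|$, $\rho=\rho(D,(x,y])$ and $\rho'=\rho(D,B')$. The interval $W$ equals one of $(x,y]$ and $B'$, and is contained in the other. Hence (R3) gives

$$|\rho-\rho'|\le L/\sqrt w,\qquad \rho,\rho'\ge L^{-3}/2.$$

Apply (R4) to both layers with $i=x$. By the definition of $D$, the two sums $\Sigma$ differ by at most 1. Using $y-x\ge|B|/2$, we obtain

$$\rho\,(y-x)\le\rho'|B'|+3Lk,\qquad \rho'|B'|\le\rho|B|+4Lk.$$

If $y'\le y$, then $w=|B'|$, and so
$$\rho\,(y-y')\le(\rho'-\rho)w+3Lk\le4Lk.$$

If $y'>y$, then $|B|\le2w$, and so
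$$\rho'(|B'|-|B|)\le(\rho-\rho')|B|+4Lk\le6Lk.$$

The result follows because $12L^4k\le\eta$ and $y'-y=|B'|-|B|+x-a$. ∎

**Lemma 10 (Chains are short).** *Let $B_0,\dots,B_r$ be proper layers, each a parent of the next. Then $r+1\le L^2$, and for every $i$,*

$$|B_i|\ge\frac{|B_r|}{2L},\qquad \omega(B_r)-\alpha(B_i)\le2L^3|B_i|.$$

*Proof.* Write $f_i=|F(B_i)|$, $\alpha_i=\alpha(B_i)$ and $\delta=1/(4L)$. The interval $(\alpha_i,\alpha_{i+1}]$ lies in $F(B_i)$ and misses $F(B_{i+1})$. Therefore

$$(1-\delta)f_{i+1}\le f_i-(\alpha_{i+1}-\alpha_i). \tag{3}$$

Two of $B_i,B_{i+1},B_{i+2}$ belong to the same segmentation and are thus disjoint. By (R1) and (3),

$$\alpha_{i+2}-\alpha_i\ge\min\{|B_i|,|B_{i+1}|\}\ge(1-\delta)^2f_{i+2}/L.$$

Applying (3) twice now gives

$$f_i\ge(1-\delta)^2f_{i+2}+(1-\delta)(\alpha_{i+2}-\alpha_i)\ge\Big(1+\frac1{3L}\Big)f_{i+2}.$$

Since $1\le f_i\le n$, we get $\lfloor r/2\rfloor\le4L\log n$, and hence $r+1\le L^2$. The last display and (3) also show that $f_j\le2f_i$ for all $j\ge i$. Thus $|B_j|\le2L|B_i|$ for $j\ge i$. Finally, $\omega(B_r)-\alpha_i\le\sum_{j\ge i}|B_j|\le2L^3|B_i|$. ∎

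For a proper layer $X$, put $E_X=V\setminus\mathcal N(X^-)$. This set belongs to $\mathcal D_{\alpha(X)}$ and is disjoint from $X$.

**Lemma 11 (Newly exposed vertices).** *Let $B$ be long, and let $X$ be a proper layer with $\alpha(X)<\alpha(B)\le\omega(X)$ that is not a parent of $B$. Then $\rho(E_X,W)\ge1/(8L^2)$ for every interval $W\subseteq B$ with $|W|\ge\ell$.*

*Proof.* We have $|E_X\cap F(B)|=|F(B)\setminus F(X)|>|B|/(4L)>L$. By (R1), $\rho(E_X,B)\ge1/(4L^2)$. By (R3), passing to $W$ loses at most $L^{-5/2}\le1/(8L^2)$. ∎

**Proposition 12 (Base case).** *A long, untainted layer with no parent is $(\ell+\eta)$-matched.*

*Proof.* By symmetry, let the layer be $B=(a,y]\in C$. Since $B$ is not bad, Lemma 6 shows that every layer of $C'$ meeting $(a,a+\ell]$ has more than $k$ vertices.

**Finding a partner.** Let $X\in C'$ contain position $a+1$. If $\alpha(X)=a$, set $B'=X$. Otherwise, Lemma 11 shows that $E_X$ meets $(a,a+\ell]$. Then $\omega(X)<a+\ell$, and we set $B'=X^+$.

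Write $B'=(x,y']$, $A=B^-$ and $A'=B'^-$. In both cases,

$$a\le x<a+\ell,\qquad |B'|>k,\qquad \alpha(A')<a,\qquad\text{and } |A'|>k\text{ if }x>a.$$

In particular, $W=B\cap B'$ has size at least $k$.

**The partner is not bad.** The set $E_{B'}\in\mathcal D_x$ misses $W$. By (R3) for $B$, its density in $(x,y]$ is at most $1/2$. Hence $|F(B')|\ge(y-x)/2\ge|B|/4$, and so $|B'|\ge|B|/(4L)$. As $B$ is untainted, $B'$ is not bad.

**Finding enough agreement.** By Lemma 9, it remains to show that $\rho(D(A,A'),W)\ge L^{-3}$. If either of $A,A'$ is the seed layer, then both are, and $D(A,A')=V$.

Otherwise, name the two layers $A_1,A_2$ so that $\alpha(A_1)\le\alpha(A_2)$. Put $I=(\alpha(A_1),\alpha(A_2)]$ and $E=E_{A_1}$. Lemma 11 gives

$$\rho(E,W)\ge1/(8L^2).$$

Since $E$ misses $A_1$ and $\omega(A_2)-\omega(A_1)<\ell$, the interval $(\alpha(A_1),\omega(A_2)]$ contains at most $\ell$ vertices of $E$. Apply (R2) to $A_2$ with $j=\alpha(A_1)$. This gives

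$$\rho(E\cap\mathcal N(I),W)\le L\ell/k\le L^{-3}.$$

Thus at least a fraction $1/(8L^2)-L^{-3}$ of $W$ lies outside $\mathcal N(I)$.

Let $J=(\alpha(A'),a]$. The symmetric difference of $J$ and $A$ is $I$, so $\phi_J=\phi_A$ outside $\mathcal N(I)$. If $x=a$, then $J=A'$ and we are done.

If $x>a$, then $A'^{[\ell]}\subseteq J\subseteq A'$. By monotonicity of $\phi$, every vertex outside $\mathcal N(I)\cup\operatorname{Fr}_\ell(A')$ lies in $D(A,A')$. Since $|A'|>k$ and (B2) fails for $B'$, condition (R3) gives $\rho(\operatorname{Fr}_\ell(A'),W)\le2L^{-3}$. Therefore

$$\rho(D(A,A'),W)\ge1/(8L^2)-3L^{-3}\ge L^{-3}. \qquad ∎$$

**Proposition 13 (Inductive step).** *Let $A$ and $B$ be long, with $A$ a parent of $B$. If $A$ is untainted and $e$-matched, where $e\le\Delta$, then $B$ is $(e+\eta)$-matched.*

*Proof.* Let $A'$ be a layer matching $A$. It meets $A$ and has size at least $|A|/2$, so neither $A$ nor $A'$ is bad. Both $A^{[\Delta]}$ and $A'^{[\Delta]}$ lie in $A\cap A'$.

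**Claim.** *If one of $A^+,A'^+$ exists and has size at least $8L\Delta$, then both exist, both have size at least $4\Delta$, and they are $(e+\eta)$-matched to each other.*

Suppose that $|A^+|\ge8L\Delta$; the other case is identical. A vertex of $A^+\setminus\operatorname{Fr}_\Delta(A)$ has $\phi_A\ge q>1/n$, so it has a neighbor in $A^{[\Delta]}\subseteq A'$. Since (B1) fails, at least $\frac34|A^+|-\Delta\ge4L\Delta$ such vertices lie beyond $\omega(A')$. Hence $A'^+$ exists, and (R1) gives $|A'^+|\ge4\Delta$.

The overlap $W=A^+\cap A'^+$ has size at least $3\Delta$. By the failure of (B1) and by (R3), each of $\operatorname{Fr}_\Delta(A)$ and $\operatorname{Fr}_\Delta(A')$ has density at most $1/3$ in $W$. Outside these two sets, both $\phi_A$ and $\phi_{A'}$ lie in $[\phi_{A\cap A'},\phi_{A\cap A'}+1/n]$. Thus $\rho(D(A,A'),W)\ge1/3$, and Lemma 9 proves the claim.

**Locating $B$.** Recall that $\alpha(A)<\alpha(B)\le\omega(A)$. If $B$ is in the segmentation of $A$, then $B=A^+$ and the claim applies.

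So let $B$ be in the segmentation of $A'$. It cannot precede $A'$, since it would then have size at most $e$. If $B=A'$, it is already matched. If $B=A'^+$, the claim applies.

In the remaining case, both $A'^+$ and $B^-$ lie in $(\omega(A'),\omega(A)]$, a subinterval of $A$ of length at most $\Delta$. Then $B\subseteq\mathcal N(A)$, and at least $|B|-\Delta\ge8L^2\Delta$ vertices of $B$ lie beyond $\omega(A)$. By (R1), $|A^+|\ge8L\Delta$. The claim now gives $|A'^+|\ge4\Delta$, a contradiction. ∎

*Proof of Theorem 8.* Each discordant pair lies within a proper layer $B$ of one of the two segmentations. If $|B|<L^{12}k$, or if $B$ is $\Delta$-matched, then $B$ contains at most $L^{12}k|B|$ discordant pairs. Such layers contribute at most $2L^{12}kM$ in total.

Let $B$ be any other proper layer. Repeatedly choose a parent until none exists. Left endpoints strictly decrease, so we obtain a chain $B_0,\dots,B_r=B$ whose first member has no parent. By Lemma 10, every member has size at least $L^3\Delta/2$ and is therefore long.

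If no member were tainted, Propositions 12 and 13 would show that $B$ is $(\ell+L^2\eta)$-matched. This is impossible, because $\ell+L^2\eta\le\Delta$. Hence some $B_i$ meets a bad layer $Y$ with $|B_i|\le4L|Y|$. By Lemma 10, every position of $B$ is within distance $8L^4|Y|$ of $Y$.

For a given $Y$, there are at most $17L^4|Y|\le L^5|Y|$ such positions. They span at most $L^{10}|Y|^2$ pairs. Summing over the bad layers of both segmentations proves the theorem. ∎

*Proof of Theorem 1.* By (1), the segmentation $C'$ drawn by SampleClock has the conditional law of $C$ given the list. So Lemma 5 applies to $C'$, and so does the consequence $\mathbb E[\Pi/M^{3/2}]\le2L^{12}$ of Lemma 7.

We always have $\operatorname{Dis}/M^{3/2}\le\sqrt M$. We use this bound when $M<L^{22}$ or when either segmentation is irregular, and Theorem 8 otherwise. This gives

$$\mathbb E\left[\frac{\operatorname{Dis}(C,C')}{M^{3/2}}\right]\le L^{11}+\frac2{\sqrt n}+4L^{12}+4L^{22}\le L^{23}.$$

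It remains to account for step 3. Both $C$ and $\hat C$ keep each observation intact, so no pair within an observation is discordant for them. A pair from two different observations is discordant for $(C,\hat C)$ exactly when the two representatives are discordant for $(C,C')$. The representatives are independent and uniform. Averaging over them, the mean of $\operatorname{Dis}(C,\hat C)$ is therefore at most $\operatorname{Dis}(C,C')$. ∎

### B.2 Proof of Theorem 2

In every construction there is one seed $o$, we take $T=\infty$, and all observations are singletons. Unless stated otherwise, edges transmit with probability $1/2$ and each step is uniformly ordered. Note that $\operatorname{Dis}$ is a Hamming distance on pairs, so it satisfies the triangle inequality.

**The rate.** Let $G=K_n$. With probability $1-o(1)$, we have $n/3\le|S_1|\le2n/3$ and $S_2$ contains all remaining vertices. Given $M=n$, the list is $o$ followed by a uniform permutation, independent of the layer sizes.

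Let $C'$ be an independent copy of $C$ given the list. Since $|S_1|\sim\operatorname{Binomial}(n-1,1/2)$, with probability $\Omega(1)$ both clocks have the form above and their first proper layers differ in size by at least $\sqrt n$. In that case $\operatorname{Dis}(C,C')\ge n^{3/2}/3$. For any estimator $\hat C$,

$$2\,\mathbb E\operatorname{Dis}(C,\hat C)=\mathbb E\big[\operatorname{Dis}(C,\hat C)+\operatorname{Dis}(C',\hat C)\big]\ge\mathbb E\operatorname{Dis}(C,C')=\Omega(n^{3/2}).$$

**The three conditions.** For each change we give two scenarios.

(a) On $K_n$, let the common transmission probability be $1/2$ in the first scenario and $3/4$ in the second.

(b) Use the graph of Example 1. Within each step, list $h_1$ first and $h_2$ next whenever they are present, and order the rest uniformly. The first scenario is $S_1=\{h_1\}$ and $h_2\in S_2$, which has probability $1/8$. The second is $S_1=\{h_1,h_2\}$, which has probability $1/4$.

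(c) Join $o$ to a hub $h$, and join $h$ to every vertex of a clique on the other $n-2$ vertices. The first scenario is $S_1=\{h\}$. The second is that $S_1$ consists of $h$ followed by one externally infected clique vertex. Their probabilities tend to $1/(2e)$ and $1/(4e)$.

In each construction, the two scenarios give the same law of the list, up to total variation $o(1)$. This law is a fixed prefix followed by a uniform order of all other vertices. With probability $1-o(1)$, the clock has exactly two layers of linear size, which together cover all but $O(1)$ vertices. Their common boundary is at $n/2+o(n)$ in the first scenario and at $3n/4+o(n)$ in the second.

Couple the scenarios so that the lists agree with probability $1-o(1)$. The two clocks then have $\Omega(n^2)$ discordant pairs. By the triangle inequality, any estimator has expected distortion $\Omega(1)$ in at least one scenario. ∎

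### B.3 Proof of Theorem 3

Put $\lambda=np$ and $R_t=S_0\cup\dots\cup S_t$. Assumption 2 gives $\lambda^{T+1}=o(n)$. Hence $p\lambda^T=o(1)$ and $T\le\log n/\log\lambda=o(\lambda)$. Call an event *likely* if it has probability $1-e^{-\Omega(\lambda)}$.

**The graph and the external infections.** For fixed small $\varepsilon>0$, a given vertex has degree below $\varepsilon\lambda$ with probability at most $\exp\{-(1-\varepsilon\log(e/\varepsilon)-o(1))\lambda\}$. It has degree above $6\lambda$ with probability at most $2^{-6\lambda}$. Since $n\le e^{\lambda/c_1}$, we can choose $\varepsilon$ so that it is likely that all degrees lie in $[\varepsilon\lambda,6\lambda]$. On this event,

$$\theta_0:=\frac{\varepsilon\lambda}{\sqrt{\log(2+6\lambda)}}\le\theta=o(\lambda).$$

Sample in advance the sets $X_t$ of vertices hit by the external source in step $t$. It is likely that $|X_t|\le6\lambda$ for all $t\le T$. Define

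$$Q_0=S_0,\qquad Q_t=Q_{t-1}\cup\mathcal N(Q_{t-1})\cup X_t.$$

Given the earlier sets, $|Q_t\setminus Q_{t-1}|$ is binomial with mean at most $\lambda(|Q_{t-1}|+1)$. Put $z_0=|S_0|+1$ and $z_t=(1+2^{-t})(\lambda+1)z_{t-1}$. If $|Q_{t-1}|+1\le z_{t-1}$, a Chernoff bound gives $|Q_t|+1\le z_t$ except with probability $\exp\{-(\lambda/4)^t/3\}$. So it is likely that $|Q_T|\le z_T=O(\lambda^T)$.

Let $Q^v\subseteq Q_T$ be the result of the same construction in $G-v$. It is independent of the edges at $v$, so

$$\Pr\big[\,|Q^v|\le z_T,\ |\mathcal N(\{v\})\cap Q^v|\ge\theta_0\,\big]\le(epz_T/\theta_0)^{\theta_0}=e^{-\Omega(\lambda\sqrt{\log\lambda})}.$$

Thus it is likely that every $v$ has fewer than $\theta$ neighbors in $Q^v$. Condition on a graph and sets $X_t$ with all these properties.

**The cascade.** If $v\in S_t$, then no infection up to step $t$ was transmitted by $v$. Hence $R_t\setminus\{v\}\subseteq Q^v$, and so

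$$\text{each }v\in S_t\text{ has fewer than }\theta\text{ neighbors in }R_t. \tag{4}$$

Now let $t<T$. A *private child* of $v\in S_t$ is a vertex of $S_{t+1}$ whose only neighbor in $S_t$ is $v$. The vertex $v$ has at least $\varepsilon\lambda/2$ neighbors outside $Q^v$. These lie outside $R_t$ and have no other neighbor in $S_t$. Given the history, each becomes a private child independently with probability at least $q$.

Put $\gamma=\varepsilon q/4$, and call $v$ *weak* if it has fewer than $\gamma\lambda$ private children. This has conditional probability at most $e^{-2c\lambda}$, where $c=\varepsilon q/32$. By Markov's inequality and a union bound, it is likely that each $S_t$ with $t<T$ contains at most $e^{-c\lambda}|S_t|$ weak vertices. On this event all of $S_0,\dots,S_T$ are nonempty, and $|S_{t+1}|\le12\lambda|S_t|$.

**The algorithm.** Fix any oversampling of $S$. We show by downward induction that the successive prefixes considered by PeelClock are $R_t\setminus U_t$, for $t=T,\dots,0$, where $U_t\subsetneq S_t$ is a union of final observations of step $t$. Initially $U_T=\emptyset$. Write $u_t=|U_t|/|S_t|$.

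Suppose that the current prefix is $R_t\setminus U_t$. By (4), no vertex of $S_t$ is heavy. If $t=0$, the algorithm therefore stops.

If $t\ge1$, a vertex of $S_{t-1}$ that is neither heavy nor weak has at least $\gamma\lambda-\theta\ge\gamma\lambda/2$ private children in $U_t$. Different vertices have disjoint sets of private children. So the fraction of $S_{t-1}$ that is not heavy is at most

$$e^{-c\lambda}+\frac{2|U_t|}{\gamma\lambda|S_{t-1}|}\le e^{-c\lambda}+\frac{24}{\gamma}\,u_t. \tag{5}$$

As long as (5) is below 1, the scan stops inside $S_{t-1}$. The skipped part $U_{t-1}$ contains no heavy vertex, so (5) bounds $u_{t-1}$. Iterating from $u_T=0$, all these bounds are at most

$$T(24/\gamma)^Te^{-c\lambda}=e^{-\Omega(\lambda)},$$

because $T=o(\lambda)$. This completes the induction.

We have $S_t\setminus\tilde S_t=U_t$, and every discordant pair meets $\bigcup_tU_t$. The two stated bounds follow.

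**Exact recovery.** In case (i), $|U_t|\le ne^{-\Omega(\lambda)}<1$ once $K$ is large. In case (ii), a nonempty $U_t$ would contain a whole observation, and hence a constant fraction of $S_t$, which is impossible.

In case (iii), the last listed vertex of each $S_t$ is uniform on $S_t$. With probability at least $1-Te^{-c\lambda}$, none of these vertices with $t<T$ is weak. If $U_t=\emptyset$, the last observation of step $t-1$ then contains a heavy vertex, so $U_{t-1}=\emptyset$. By induction, $\hat C=C$. ∎
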